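\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\ws}{w^\star}
\newcommand{\wh}{\hat w}
\newcommand{\wadj}{\hat w^{\mathrm{adj}}}
\newcommand{\wdb}{\hat w^{\mathrm{db}}}
\newcommand{\Ps}{P^\star}
\newcommand{\Qh}{\widehat Q}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bmm}{\mathbf{m}}

\begin{document}

\begin{center}
{\Large\bf Sharp Coverage Rates for Multi-Source Conformal Prediction\\[2pt]
With Estimated Mixture Weights}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
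\end{center}

\begin{abstract}
Pooled weighted conformal prediction reweights calibration data from $K$ sources by the likelihood ratio of the target to the mixture of the sources. We study the case in which the covariate distributions are known, the conditional distribution is shared, and the mixture weights are estimated from a separate sample of $N$ source indices. The available guarantee allows a loss of marginal coverage of order $\sqrt{K/N}$. We show that the same procedure loses at most $8C_wK/N$ when the true ratio is bounded by $C_w$. At a fixed level, no weight function computed from the $N$ indices beats the order $\min\{1,C_wK/N\}$ in the worst case. When all mixture weights are at least $1/(2K)$ and $N\ge 50K\log N$, every estimator that plugs in mixture weights still has worst-case loss of order at least $K/N$, whereas an explicit debiased estimator attains the optimal order $\min\{C_w,K\}/N$. The last upper bound and the lower bounds require a calibration set at least a constant multiple of $N$ in size, and the lower bounds assume $K,C_w\ge2$.
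\end{abstract}

\section{Introduction}

Suppose that a registry receives labeled cases from $K$ hospitals and must issue prediction sets for patients at a new site. The patient population of each hospital is well documented, and so is that of the new site. The share of cases that each hospital contributes, however, is known only through a record of $N$ past submissions. The calibration data must then be reweighted with an estimated likelihood ratio. How much coverage does this estimation cost?

Conformal prediction turns any fitted model into prediction sets that are valid for exchangeable data \citep{vovk2005}. Weighted conformal prediction (WCP) keeps this guarantee under covariate shift if the likelihood ratio $\ws$ is known \citep{tibshirani2019}. For an independent estimate $\wh$, normalized to have mean one, the standard tool is the bound of \citet{lei2021}: the loss of coverage is at most $\frac12\E|\wh-\ws|$.

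\citet[Theorem 2]{ying2024} apply this bound to a hierarchical model with $K$ sources and unknown mixture weights $\tau_1,\dots,\tau_K$. Assuming $\ws\le C_w$, they obtain a loss of $O(\sqrt{K/N})$. Their proof has a remainder term that is small only when $N\tmin^2$ is large, where $\tmin=\min_k\tau_k$. The $L^1$ error of $\wh$ is itself typically of order $\sqrt{K/N}$ \citep[Section 3.2]{bhattacharyya2024}, so a faster rate needs a different argument.

In this paper, we determine how far that theorem can be improved. First, the procedure of \citet{ying2024} loses at most $8C_wK/N$, for arbitrary mixture weights, overlap between sources, score function and calibration size (Theorem~\ref{thm:plugin}). Second, when no source is too rare, a debiased weight function removes the factor $K$ (Theorem~\ref{thm:db}). Third, we prove matching lower bounds that apply to every estimator built from the $N$ indices (Theorem~\ref{thm:lower}). Table~\ref{tab:rates} gives the resulting rates and their conditions. Its second row shows a separation. The true ratio has a mixture in its denominator, yet every estimator of that form is suboptimal by a factor of order $K$ when $C_w$ is constant.

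\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
& Best mixture estimator & Best weight estimator\\
\midrule
Arbitrary $\tau$ & $\min\{1,C_wK/N\}$ & $\min\{1,C_wK/N\}$\\
$\tmin\ge 1/(2K)$ and $N\ge 50K\log N$ & $K/N$ & $\min\{C_w,K\}/N$\\
\bottomrule
\end{tabular}
\caption{Worst-case loss of marginal coverage over models with $\ws\le C_w$, up to factors depending only on the level $\alpha$. Here $K,C_w,N\ge2$, and the calibration size is $n\ge L_\alpha N$ for a constant $L_\alpha$. The two classes of estimators are given in Definition~\ref{def:est}.}
\label{tab:rates}
\end{table}

\subsection*{Related work}
Apart from \citet{ying2024}, the closest work is \citet{bhattacharyya2024}, who showed that the $L^1$ bound can be far from tight. Their sources are disjoint groups, their target is a mixture of these groups with proportions $q_k$, and their Theorem 4.1 bounds the loss by $\max_k q_k/n_k$ when the weights use the group counts $n_k$ of the calibration set itself. We allow overlapping sources and a general target, and our weights come from a separate sample. \citet{pournaderi2026} derives limit laws for training-conditional coverage with parametric estimates of the ratio. Our bounds concern marginal coverage and hold in finite samples, with $K$ allowed to grow. \citet{isaev2026} prove minimax lower bounds for calibration when the shift is known. Other methods handle an unknown shift by changing the calibration step, through double robustness \citep{yang2024}, quantile regression over a linear class of shifts \citep{gibbs2025}, or local selection of a source \citep{hore2026}. We keep the WCP set and vary only its weights.

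The proofs use several classical ideas. The upper bounds combine the symmetrization argument of \citet{harrison2012} and \citet{tibshirani2019} with the multinomial form of the add-one identity behind Poisson approximation \citep{chen1975}. Estimating a reciprocal mean through products of independent factors follows \citet{booth2007}. The lower bounds use the methods of Le Cam and Assouad \citep{tsybakov2009} and an overshoot bound in the spirit of \citet{lorden1970}.

\section{Problem formulation}

We work in the hierarchical model of \citet{ying2024}. Let $Z\in\Z$ be the covariate, or its image under their sufficient transformation, and let $P_{Y|Z}$ be shared by all domains. The source covariate distributions $P_1,\dots,P_K$ and the target distribution $Q$ have known densities $p_1,\dots,p_K$ and $q$. The mixture weights $\tau_k$ are positive, sum to one, and are unknown. Put
\[
\Ps=\sum_k\tau_kP_k,\qquad p_\star=\sum_k\tau_kp_k,\qquad \ws=q/p_\star ,
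\]
where we assume $Q\ll\Ps$. There are three independent samples:
\begin{itemize}
\item $N\ge1$ i.i.d.\ source indices drawn from $\tau$, with counts $\bN=(N_1,\dots,N_K)$;
\item $n\ge1$ i.i.d.\ calibration points $(Z_i,Y_i)\sim\Ps\times P_{Y|Z}$;
\item a test point $(Z_0,Y_0)\sim Q\times P_{Y|Z}$.
\end{itemize}
Fix $\alpha\in(0,1)$ and a real-valued score $s(z,y)$, and write $S_i=s(Z_i,Y_i)$. The WCP set with weight function $\wh$ is
\[
\Cset(z;\wh)=\Big\{y:\ s(z,y)\le \mathrm{Quantile}\Big(1-\alpha;\ \frac{\sum_{i=1}^n\wh(Z_i)\delta_{S_i}+\wh(z)\delta_\infty}{\sum_{i=1}^n\wh(Z_i)+\wh(z)}\Big)\Big\}.
\]
Equivalently,
\begin{equation}\label{eq:reject}
Y_0\notin\Cset(Z_0;\wh)\iff \sum_{i=0}^n\wh(Z_i)\one\{S_i\ge S_0\}\le\alpha\sum_{i=0}^n\wh(Z_i).
\end{equation}
Our object of study is the loss of coverage, averaged over all three samples:
\[
\gap(\wh)=\Prob\{Y_0\notin\Cset(Z_0;\wh)\}-\alpha .
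\]

\subsection*{Weight estimators and mixture estimators}
\begin{definition}\label{def:est}
A \emph{weight estimator} is a possibly randomized rule that maps the $N$ indices to a function $\wh:\Z\to[0,\infty)$ that is positive wherever $q>0$. The rule may depend on $P_1,\dots,P_K$, $Q$, $s$, $\alpha$ and $n$, but not on $\tau$ or $P_{Y|Z}$. It is a \emph{mixture estimator} if its output always has the form $\wh=q/\sum_k\beta_kp_k$ with all $\beta_k>0$.
\end{definition}

Given an index, the covariate has a known distribution and can be simulated. Weight estimators therefore include rules, such as classifiers, that are trained on $N$ unlabeled draws from $\Ps$ and any number of unlabeled draws from $Q$.

\section{Pooled weighted conformal prediction with estimated weights}

The upper bounds are stated in terms of $\Lambda=\sum_k\E_{P_k}[\ws(Z)]$. Since $\sum_k\tau_k\E_{P_k}[\ws(Z)]=1$, we always have $\Lambda\le1/\tmin$. If $\ws\le C_w$, then also $\Lambda\le C_wK$. All proofs are in the appendix.

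\subsection{The adjusted mixture estimator}
\citet{ying2024} floor the empirical proportions at $1/N$, which gives
\[
\wadj=\frac{q}{\sum_k\beta_kp_k},\qquad \beta_k=\frac{\max(N_k,1)}{\sum_j\max(N_j,1)} .
\]

\begin{theorem}\label{thm:plugin}
For all $n,N\ge1$,
\[
\gap(\wadj)\le\frac{8\Lambda}{N+1}.
\]
In particular, the gap is at most $8/(N\tmin)$, and it is at most $8C_wK/N$ if $\ws\le C_w$.
\end{theorem}

The proof leaves out one index at a time. This makes the fluctuations of order $N^{-1/2}$ cancel without any smoothness of the score distribution.

\subsection{A debiased estimator}
To see where the factor $K$ comes from, fix $z$ and $\tau$ and put $a_k=p_k(z)/p_\star(z)$. A second-order expansion suggests that $\wadj(z)$ has relative bias about $(\sum_k\tau_ka_k^2-1)/N$. This is quadratic in $(a_k)$, while a small change of $\beta$ gives a linear correction. We therefore leave the mixture family. Let $w_k=q/p_k\in(0,\infty]$ be the single-source ratios on $\{q>0\}$, and define
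\begin{equation}\label{eq:db}
\wdb(z)=(N+1)\int_0^{\min_kw_k(z)}\ \prod_{k=1}^K\Big(1-\frac{u}{w_k(z)}\Big)^{N_k}\,du ,
\end{equation}
with $\wdb=0$ on $\{q=0\}$. This uses the same inputs as $\wadj$. For sources with disjoint supports it reduces to the familiar add-one rule $(N+1)w_k/(N_k+1)$.

\begin{theorem}\label{thm:db}
For all $n,N\ge1$ we have $\gap(\wdb)\le2\Lambda/(N+1)$. If moreover $\ws\le C_w$, $n\ge N\ge2$ and $N\tmin\ge25\log N$, then
\[
\gap(\wdb)\le \frac{9C_w}{N}.
\]
\end{theorem}

Neither estimator owes its guarantee to over-coverage.

\begin{proposition}\label{prop:two}
Suppose that $\ws\le C_w$ and that $S_1$ has a continuous distribution. If $r$ is any of the upper bounds in Theorems~\ref{thm:plugin} and~\ref{thm:db}, then under the conditions of that bound the corresponding gap is at least $-r-C_w/(n+1)$.
\end{proposition}

\subsection{Lower bounds}
A \emph{model} is a choice of $P_1,\dots,P_K$, $Q$, $\tau$ and $P_{Y|Z}$. The models below have a finite covariate space, a continuous response and the score $s(z,y)=y$.

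\begin{theorem}\label{thm:lower}
Let $\eta=\min\{\alpha,1-\alpha\}$. There are a universal constant $c_0>0$ and a constant $L_\alpha\ge1$, depending only on $\alpha$, such that the following hold for all $K\ge2$, $C_w\ge2$, $N\ge1$ and $n\ge L_\alpha N$.
\begin{enumerate}
\item[(a)] For every weight estimator there is a model with $\ws\le C_w$ in which
\[\gap(\wh)\ge c_0\eta\min\{1,C_wK/N\}.\]
\item[(b)] If $N\ge K$, then for every weight estimator there is a model with $\ws\le C_w$ and $\tmin\ge1/(2K)$ in which
\[\gap(\wh)\ge c_0\eta\min\{C_w,K\}/N.\]
\item[(c)] If $N\ge K$, then for every mixture estimator there is a model with $\ws\le2$ and $\tmin\ge1/(2K)$ in which
\[\gap(\wh)\ge c_0\eta K/N.\]
\end{enumerate}
\end{theorem}

Table~\ref{tab:rates} follows from Theorems~\ref{thm:plugin}--\ref{thm:lower}, because $\Lambda\le2K$ when $\tmin\ge1/(2K)$.

The main step is Lemma~\ref{lem:reduce}. It constructs a response distribution under which both the bias and the mean squared error of the reweighted covariate distribution become lost coverage. Part (a) then uses sources that are too rare for $1/\tau_k$ to be estimated without bias. Part (b) is a variance bound. Part (c) uses overlap: where two sources meet, a mixture estimator takes a harmonic mean of their relative weights, and so gives that region too little weight.

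For the estimator of \citet{ying2024}, a direct example covers every calibration size.

\begin{proposition}\label{prop:equal}
For all $K\ge2$, $C_w\ge2$ and $n,N\ge1$ there is a model with $\ws\le C_w$ in which
\[
\gap(\wadj)\ge\frac{1-\alpha}{30}\min\Big\{\alpha(1-\alpha),\frac{C_w(K-1)}{N}\Big\}-\frac{C_w}{n+1}.
\]
\end{proposition}

Thus the order $C_wK/N$ is also attained at the equal split $n=N$, provided that $K\ge1+60/(1-\alpha)$ and $C_wK/N\le\alpha(1-\alpha)$.

\section{Conclusion and future work}

Under the conditions of Table~\ref{tab:rates}, estimating the mixture weights costs marginal coverage of order $\min\{1,C_wK/N\}$ in the worst case, and the estimator of \citet{ying2024} attains this order. For balanced sources the optimal order is $\min\{C_w,K\}/N$, which no mixture estimator reaches when $K$ is much larger than $C_w$.

The results have limits. The guarantees average over the $N$ indices and are not claimed conditionally on them. The lower bounds concern WCP run at its nominal level with weights fitted apart from the calibration set, and they do not apply to other calibration methods. We have not optimized the constants or their dependence on $\alpha$. Finally, as in the theorem we improve, the single-source ratios are known. It would be useful to learn how much of the gain survives when they are estimated too.

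\appendix
\section*{Appendix}

\section{A leave-one-out bound}\label{app:loo}

On $\{p_\star>0\}$ put $a_k=p_k/p_\star$, $A=\sum_ka_k$ and $M=\max_ka_k$. Then
\[
\sum_k\tau_ka_k=1,\qquad 1\le M\le A\le1/\tmin,\qquad \int A\,dQ=\Lambda .
\]
Draw $n+1$ points $(Z_j,Y_j)$, $j=0,\dots,n$, i.i.d.\ from $\Ps\times P_{Y|Z}$ and independently of $\bN$. Let $\mu$ be the measure on $\{0,\dots,n\}$ with masses $\ws(Z_j)/(n+1)$. A function $f$ on $\Z$ is integrated against $\mu$ through its values $f(Z_j)$, so that $\E\int f\,d\mu=\int f\,dQ$. Define
\[
R=\Big\{j:\ \sum_{i=0}^n\wh(Z_i)\one\{S_i\ge S_j\}\le\alpha\sum_{i=0}^n\wh(Z_i)\Big\}.
\]
By \eqref{eq:reject}, a change of measure for the test point, and symmetry,
\begin{equation}\label{eq:pool}
\alpha+\gap(\wh)=\E[\ws(Z_0)\one\{0\in R\}]=\E\,\mu(R).
\end{equation}
The set $R$ has the form $\{j:S_j\ge t\}$, so the sets obtained from different weight functions are nested. Applying the defining inequality to the member of $R$ with the lowest score shows that $R$ carries at most a fraction $\alpha$ of the total $\wh$-weight.

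Let $\bN^-$ be the count vector of $N-1$ indices, and let $e_k$ be the $k$th unit vector.

\begin{lemma}\label{lem:loo}
Suppose that $\wh$ is proportional to $\ws h_{\bN}$, for positive functions $h_{\bmm}$ indexed by count vectors. Suppose that $h_{\bmm+e_k}\le h_{\bmm}$ for all $\bmm$ and $k$, and that there are functions $b_{\bmm}\ge0$ with
\begin{equation}\label{eq:partition}
1\le\sum_{k:m_k\ge1}m_ka_kh_{\bmm-e_k}+b_{\bmm}.
\end{equation}
Write $h=h_{\bN^-}$ and $h^k=h_{\bN^-+e_k}$. Then
\[
\alpha+\gap(\wh)\le\alpha N\,\E\!\int h\,dQ+\E\!\int b_{\bN}\,dQ+(1-\alpha)N\,\E\max_k\int(h-h^k)\,d\mu .
\]
\end{lemma}

\begin{proof}
Let $R^k$ be the set $R$ for the counts $\bN^-+e_k$. Integrate \eqref{eq:partition} over $R$ and apply the multinomial identity $\E[N_kf(\bN)]=N\tau_k\E f(\bN^-+e_k)$, conditionally on the $n+1$ points. This gives
\[
\E\,\mu(R)\le N\,\E\sum_k\tau_k\int_{R^k}a_kh\,d\mu+\E\int b_{\bN}\,dQ .
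\]
Let $R^l$ be the largest of the nested sets $R^1,\dots,R^K$. Since $\sum_k\tau_ka_k=1$, the sum over $k$ is at most
\[
\int_{R^l}h\,d\mu\le\int_{R^l}h^l\,d\mu+\int(h-h^l)\,d\mu
\le\alpha\int h^l\,d\mu+\int(h-h^l)\,d\mu .
\]
The right side equals $\alpha\int h\,d\mu+(1-\alpha)\int(h-h^l)\,d\mu$. Now use \eqref{eq:pool}.
\end{proof}

\section{Proof of Theorem~\ref{thm:plugin}}

Take $h_{\bmm}=1/\sum_k\max(m_k,1)a_k$, which is nonincreasing in $\bmm$. Since $\max(m_k,1)\le m_k+1$, condition \eqref{eq:partition} holds with $b_{\bmm}=Ah_{\bmm}$.

Fix $z$, and let $H_j$ be the sum of $a_k(z)$ over $j$ independent indices $k\sim\tau$. Each summand lies in $[0,A]$ and has mean one. Replacing it by $A$ times a Bernoulli$(1/A)$ variable can only increase the mean of a convex function of $H_j$. For $X\sim\mathrm{Bin}(j,p)$, direct summation gives $\E(X+1)^{-1}\le((j+1)p)^{-1}$ and $\E[(X+1)(X+2)]^{-1}\le((j+1)(j+2)p^2)^{-1}$. Hence
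\begin{equation}\label{eq:inv}
\E\frac1{H_j+A}\le\frac1{j+1},\qquad \E\frac1{(H_j+A)(H_j+2A)}\le\frac1{(j+1)(j+2)} .
\end{equation}
Let $H=\sum_kN_k^-a_k$. We have $h\le1/\max(H,A)$ and $h-h^k\le a_kh^2$. Using $H+A\le2\max(H,A)$ and $H+2A\le3\max(H,A)$, we get
\[
h\le\frac1{H+A}+\frac{3A}{(H+A)(H+2A)},\qquad
\sum_k(h-h^k)\le\frac{6A}{(H+A)(H+2A)} .
\]
Likewise $b_{\bN}\le2A/(\sum_kN_ka_k+A)$. By \eqref{eq:inv}, at each $z$,
\[
N\,\E h\le1+\frac{3A}{N+1},\qquad \E b_{\bN}\le\frac{2A}{N+1},\qquad N\sum_k\E(h-h^k)\le\frac{6A}{N+1}.
\]
Bounding the maximum in Lemma~\ref{lem:loo} by the sum gives
\[
\gap(\wadj)\le\frac{\{3\alpha+2+6(1-\alpha)\}\Lambda}{N+1}\le\frac{8\Lambda}{N+1}.
\]

\section{Proofs of Theorem~\ref{thm:db} and Proposition~\ref{prop:two}}

\paragraph{The general bound.}
Rescaling the variable of integration in \eqref{eq:db} by $\ws$ shows that $\wdb=(N+1)\ws h_{\bN}$, where
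\[
h_{\bmm}=\int_0^{1/M}\Pi_{\bmm}(u)\,du,\qquad \Pi_{\bmm}(u)=\prod_k(1-ua_k)^{m_k}.
\]
This is nonincreasing in $\bmm$. Since $-\Pi_{\bmm}'=\sum_km_ka_k\Pi_{\bmm-e_k}$, condition \eqref{eq:partition} holds with equality for $b_{\bmm}=\Pi_{\bmm}(1/M)$. Also $h-h^k=a_kJ$, where $J=\int_0^{1/M}u\,\Pi_{\bN^-}(u)\,du$.

By independence of the indices, $\E\Pi_{\bN}(u)=(1-u)^N$ and $\E\Pi_{\bN^-}(u)=(1-u)^{N-1}$. Therefore
\[
N\,\E h\le1,\qquad \E b_{\bN}=\Big(1-\frac1M\Big)^N\le\frac{M}{N+1},\qquad N\,\E J\le\frac1{N+1}.
\]
The middle inequality uses $(N+1)x(1-x)^N\le1$ for $x\in[0,1]$. Lemma~\ref{lem:loo}, with the maximum bounded by the sum, gives $\gap(\wdb)\le2\Lambda/(N+1)$.

\paragraph{The bound without $K$.}
The assumptions imply $N>100$, $K\le N$ and $(N-1)\tmin\ge24\log N$. In particular $\E b_{\bN}\le(1-\tmin)^N\le N^{-24}$. Let $\mathcal G$ be the event that $N_k^-\ge(N-1)\tau_k/2$ for all $k$. Chernoff's bound gives $\Prob(\mathcal G^c)\le Ke^{-(N-1)\tmin/8}\le N^{-2}$.

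On $\mathcal G$ we have $\Pi_{\bN^-}(u)\le e^{-u(N-1)/2}$, so $J\le4/(N-1)^2$ at every $z$. On $\mathcal G^c$ we use $a_kJ\le M/(2M^2)\le1/2$. Since $\mu$ is independent of $\mathcal G$ and has expected total mass one,
\[
N\,\E\max_k\int a_kJ\,d\mu\le\frac{4NC_w}{(N-1)^2}\,\E\max_k\frac1{n+1}\sum_{j=0}^na_k(Z_j)+\frac1{2N}.
\]
The variables $\tmin a_k(Z_j)$ lie in $[0,1]$ and have mean $\tmin$. Hence $\E\exp\{\tmin\sum_ja_k(Z_j)\}\le\exp\{(e-1)(n+1)\tmin\}$. By Jensen's inequality, the expected maximum on the right is at most $e-1+\log K/((n+1)\tmin)\le2$. As $C_w\ge1$, Lemma~\ref{lem:loo} yields
\[
\gap(\wdb)\le N^{-24}+\frac{8NC_w}{(N-1)^2}+\frac1{2N}\le\frac{9C_w}N .
\]

\paragraph{Proof of Proposition~\ref{prop:two}.}
The $n+1$ scores are almost surely distinct. If the complement of $R$ is nonempty, remove from it the point with the highest score, which has $\mu$-mass at most $C_w/(n+1)$. The remaining points carry less than a fraction $1-\alpha$ of the $\wh$-weight. They therefore lie in the set $R'$ defined like $R$ with score $-s$ and level $1-\alpha$. The bound $r$ does not depend on the score or the level, so $\E\mu(R')\le1-\alpha+r$. Thus $1-\E\mu(R)\le1-\alpha+r+C_w/(n+1)$, and \eqref{eq:pool} completes the proof.

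\section{From estimation error to loss of coverage}

Let $\Z$ be finite, with $Q(z)>0$ for all $z$ and $p_{\min}=\min_z\Ps(z)>0$. For a weight estimator define
\[
\Qh(z)=\frac{\wh(z)\Ps(z)}{\sum_{z'}\wh(z')\Ps(z')},\qquad \Delta=\Qh-Q,\qquad
g(\tau)=\max_{B\subseteq\Z}\big\{|\E\Delta(B)|+\E[\Delta(B)^2]\big\}.
\]
We will use the two inequalities
\begin{equation}\label{eq:g}
\sum_z|\E\Delta(z)|\le2g(\tau),\qquad \sum_z\E[\Delta(z)^2]\le4g(\tau).
\end{equation}
For the first, take $B=\{z:\E\Delta(z)>0\}$. For the second, average over a uniformly random subset $B$. Both use $\Delta(\Z)=0$. In this section $L$ denotes a constant that depends only on $\alpha$ and may change from line to line.

\begin{lemma}\label{lem:reduce}
For every weight estimator, every $\tau$ and every $n$, there is a distribution $P_{Y|Z}$ such that, with $s(z,y)=y$,
\[
\gap(\wh)\ge\frac\eta5\,g(\tau)-\frac Ln\Big(\max_z\ws(z)+\frac{g(\tau)}{p_{\min}}\Big).
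\]
\end{lemma}

\begin{proof}
\emph{Step 1: the response distribution.}
Let $B$ attain $g(\tau)$, put $\theta=Q(B)$ and $c=\eta/5$, and choose $\sigma\in\{-1,1\}$ with $\sigma\E\Delta(B)\le0$. For $x\in[0,1]$ define
\[
r(x)=3c\sigma+c(\theta-x),\qquad u(x)=\alpha+(1-x)r(x),\qquad v(x)=\alpha-xr(x).
\]
Then $\sigma r\in[2c,4c]$. Hence $u,v\in[c,1-c]$, and both $-\sigma u'$ and $-\sigma v'$ lie in $[c,5c]$. With $y(x)=\frac32+\sigma(x-\frac12)$, prescribe
\[
\Prob\{Y>y(x)\mid Z=z\}=\begin{cases}u(x),&z\in B,\\ v(x),&z\notin B.\end{cases}
\]
This defines a linear density on $[1,2]$ with values in $[c,5c]$. It leaves a mass in $[c,1]$ for each of $[0,1]$ and $[2,3]$. On each side, let the density fall linearly to $c/2$ over a length $1/10$, and then continue linearly with the slope that gives the required mass. The resulting conditional densities $f_z$ on $[0,3]$ are $5$-Lipschitz and take values in $[c/2,3]$.

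Condition on $\wh$ from now until the last step, and normalize it so that $\E_{\Ps}\wh=1$. Put $\chi=\E_{\Ps}\wh^2$. Let $\hat f$ and $G$ be the density and survival function of $Y$ under $\Qh\times P_{Y|Z}$, so that $f_z\le\kappa\hat f$ with $\kappa=6/c$. Define
\[
\psi_z(t)=\Prob\{Y>G^{-1}(t)\mid Z=z\},\qquad t\in[0,1].
\]
Its derivative $(f_z/\hat f)\circ G^{-1}$ lies in $[0,\kappa]$ and is $L$-Lipschitz. For $x=\Qh(B)$ we have $xu(x)+(1-x)v(x)=\alpha$, that is, $G^{-1}(\alpha)=y(x)$. Consequently
\begin{equation}\label{eq:population}
\sum_zQ(z)\psi_z(\alpha)=\theta u(x)+(1-\theta)v(x)=\alpha-3c\sigma\Delta(B)+c\Delta(B)^2 .
\end{equation}

\emph{Step 2: the bias of the calibration threshold.}
Write $\wh_i=\wh(Z_i)$. For real $d$ let
\[
U_d=\Big\{y\in[0,3]:\ \sum_{i=1}^n\wh_i(\one\{Y_i\ge y\}-\alpha)\le d\Big\},\qquad V_d=\int_{U_d}\hat f,\qquad \varphi(d)=\E V_d .
\]
The sets $U_d$ are upper intervals and increase with $d$. By \eqref{eq:reject}, the values excluded at $z$ form $U_{d(z)}$, where $d(z)=-(1-\alpha)\wh(z)$.

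Take $n+1$ i.i.d.\ points from $\Ps\times P_{Y|Z}$, with total weight $W$, and put $T_j=\sum_i\wh_i\one\{Y_i>Y_j\}$. The intervals $[T_j,T_j+\wh_j)$ partition $[0,W)$. By a change of measure and symmetry,
\[
(n+1)\varphi(d)=\E\sum_j\wh_j\one\{T_j+\alpha\wh_j\le\alpha W+d\}.
\]
Call $j$ \emph{pivotal} if its interval contains $\alpha W+d$. The sum above differs from $\alpha W+d$, clipped to $[0,W]$, by at most the weight of the pivotal point, taken as zero if there is none. Let $\omega$ be the supremum over $d$ of the expected pivotal weight. It is finite because $\Z$ is. Then
\begin{equation}\label{eq:phi}
\varphi(d')-\varphi(d)\le\frac{d'-d+2\omega}{n+1}\quad(d\le d'),\qquad
\varphi(d)\ge\alpha-\frac{|d|+\omega}{n+1}\quad(d\le0).
\end{equation}
Point $j$ is pivotal exactly when $Y_j\in U_{d+\alpha\wh_j}\setminus U_{d-(1-\alpha)\wh_j}$, with both sets computed from the other $n$ points. Given $Z_j$, this has probability at most $\kappa(\wh_j+2\omega)/(n+1)$ by \eqref{eq:phi}. Splitting according to whether the pivotal weight exceeds $4\kappa\chi$, we obtain
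\[
\omega\le4\kappa\chi+\kappa\,\E_{\Ps}\big[\wh\,\one\{\wh>4\kappa\chi\}(\wh+2\omega)\big]\le5\kappa\chi+\frac\omega2 .
\]
Hence $\omega\le10\kappa\chi$.

\emph{Step 3: the mean squared error of the threshold.}
Let $\Xi=\sup_y|n^{-1}\sum_{i=1}^n\wh_i\one\{Y_i\ge y\}-G(y)|$. Symmetrizing with independent random signs $\epsilon_i$, and then applying Doob's $L^2$ inequality to the partial sums ordered by $Y_i$, gives
\[
\E\Xi^2\le4\,\E\sup_y\Big|\frac1n\sum_{i=1}^n\epsilon_i\wh_i\one\{Y_i\ge y\}\Big|^2\le\frac{16\chi}n .
\]
The sum defining $U_d$, divided by $n$, is within $2\Xi$ of $G(y)-\alpha$. For $d\le0$ it follows that
\[
\{G\le\alpha-2\Xi-|d|/n\}\subseteq U_d\subseteq\{G\le\alpha+2\Xi\}.
\]
So $|V_d-\alpha|\le2\Xi+\min\{1,|d|/n\}$, and $\E(V_d-\alpha)^2\le(128\chi+2|d|)/n$.

\emph{Step 4: conclusion.}
Given $\wh$, the miscoverage probability is $\sum_zQ(z)\E\psi_z(V_{d(z)})$. We have
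\[
\psi_z(t)\ge\psi_z(\alpha)+\psi_z'(\alpha)(t-\alpha)-L(t-\alpha)^2,\qquad 0\le\psi_z'(\alpha)\le\kappa .
\]
By Steps 2 and 3, the miscoverage probability is at least \eqref{eq:population} minus $L(\chi+\E_Q\wh)/n$. Moreover,
\[
\E_Q\wh\le\max_z\ws(z),\qquad
\chi=\sum_z\frac{\Qh(z)^2}{\Ps(z)}\le2\max_z\ws(z)+\frac2{p_{\min}}\sum_z\Delta(z)^2 .
\]
Average over $\wh$, and use \eqref{eq:g} and the choice of $B$ and $\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In each part we fix $P_1,\dots,P_K$, $Q$ and a finite family of mixture weights. Let $g$ be the maximum of $g(\tau)$ over the family. We will show that $g$ is at least $1/20000$ times the claimed rate, and that throughout the family
\begin{equation}\label{eq:side}
p_{\min}\ge\frac1{40N},\qquad \max_z\ws(z)\le20000\,Ng .
\end{equation}
Lemma~\ref{lem:reduce}, applied at the maximizing $\tau$, then gives $\gap(\wh)\ge\eta g/10$ for all $n\ge L_\alpha N$, with $L_\alpha$ depending only on $\alpha$. This proves the theorem with $c_0=1/200000$.

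We describe $\tau$ by an unnormalized vector $\gamma$, so that $\tau_k=\gamma_k/\sum_j\gamma_j$. Multiplying $\gamma_k$ by $1+\xi$ multiplies the likelihood of the indices by
\begin{equation}\label{eq:lr}
(1+\xi)^{N_k}(1+\xi\tau_k)^{-N}.
\end{equation}
We write $\bar\E$ for expectation when $\tau$ is drawn uniformly from the family.

\paragraph{Part (a): rare sources.}
Put
\[
m=\min\{K-1,N\},\qquad t=\frac1{40N},\qquad \varepsilon=\frac1{40}\min\Big\{1,\frac{mC_w}N\Big\}.
\]
Let $\Z=\{0,\dots,m\}$, with $P_k=\delta_k$ for $k\le m$ and $P_k=\delta_0$ for $k>m$. Let $Q(k)=\varepsilon/m$ for $1\le k\le m$ and $Q(0)=1-\varepsilon$. For $b\in\{0,1\}^m$ take $\gamma_k=t(1+b_k)$ for $k\le m$, and let the other $\gamma_k$ be equal with sum $1-2mt$. Then $39/40\le\sum_j\gamma_j\le1$. Hence $p_{\min}\ge t$, $\ws(0)\le2$, and $\ws(k)\le40N\varepsilon/m\le C_w$ for $1\le k\le m$.

Write $x_k=\Qh(k)$, and change $b_k$ from $0$ to $1$. By \eqref{eq:lr}, the likelihood of every index sequence is multiplied by at least $e^{-N\tau_k}\ge0.9$. For the same output $\wh$, the value $x_k$ becomes $2x_k/(1+x_k)\ge2(x_k-x_k^2)$. Averaging over $b$ and summing over $1\le k\le m$,
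\[
\bar\E\sum_kb_kx_k\ge1.8\,\Big(\bar\E\sum_k(1-b_k)x_k-\bar\E\sum_kx_k^2\Big).
\]
By the definition of $g$, the first two expectations are within $g$ of $\varepsilon/2$. By \eqref{eq:g}, the third is at most $2\varepsilon^2/m+8g\le\varepsilon/10+8g$. Thus $\varepsilon/2+g\ge1.8(0.4\varepsilon-9g)$, which gives
\[
g\ge\frac\varepsilon{80}\ge\frac1{6400}\min\Big\{1,\frac{C_wK}N\Big\}.
\]
Since $40N\varepsilon\ge1$, we have $\max_z\ws(z)\le80N\varepsilon\le6400Ng$, so \eqref{eq:side} holds.

\paragraph{Part (b): two hypotheses.}
Let $\Z=\{1,\dots,K\}$ and $P_k=\delta_k$. Let $B$ consist of $j=\max\{1,\lfloor K/C_w\rfloor\}$ points, and put $\pi=j/K$. Then
\[
\frac1{2C_w}\le\pi\le\frac1{\min\{C_w,K\}}\le\frac12 .
\]
Let $Q$ spread mass $1/2$ uniformly over $B$ and mass $1/2$ uniformly over its complement. Put $\xi=1/(2\sqrt{N\pi})\le1/2$. The family consists of the uniform vector $\tau$ and the vector $\tau'$ given by $\gamma_k=1+\xi\one\{k\in B\}$. Both have $\tmin\ge1/(2K)$ and $\ws\le\max\{1/(2\pi),2\}\le\min\{C_w,1/\pi\}$.

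The chi-squared divergence of $\tau'$ from $\tau$ is at most $\xi^2\pi$. The Kullback--Leibler divergence for $N$ indices is therefore at most $1/4$, and by Pinsker's inequality the total variation distance is below $1/2$.

For a given $\wh$, if $\Qh(B)=x$ under $\tau$, then $\Qh(B)=x'=(1+\xi)x/(1+\xi x)$ under $\tau'$. Either $|x-\frac12|\ge\frac14$, or $x'-x=\xi x(1-x)/(1+\xi x)\ge\xi/8$. In both cases $(x-\frac12)^2+(x'-\frac12)^2\ge\xi^2/128$. Integrating against the minimum of the two likelihoods gives $2g\ge\xi^2/256$. So
\[
g\ge\frac1{2048N\pi}\ge\frac{\min\{C_w,K\}}{2048N}.
\]
Condition \eqref{eq:side} holds because $p_{\min}\ge1/(2N)$ and $\ws\le1/\pi$.

\paragraph{Part (c): overlapping pairs.}
Group the sources into $m=\lfloor K/2\rfloor$ pairs. Pair $i$ has three points of its own, $(i,0)$, $(i,1)$ and $(i,2)$. Its first source is uniform on $\{(i,0),(i,1)\}$, and its second is uniform on $\{(i,0),(i,2)\}$. If $K$ is odd, the last source is a point mass at one further point. Let $Q=K^{-1}\sum_kP_k$ and $\xi=\frac13\sqrt{K/N}\le\frac13$.

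For $b\in\{-1,0,1\}^m$, give the first source of pair $i$ the unnormalized weight $1+\xi b_i$, and give every other source weight one. Then $\tmin\ge1/(2K)$, so $\ws\le2$ and $p_{\min}\ge1/(4K)$.

Let $\beta_{i1},\beta_{i2}$ be the estimator's coefficients for pair $i$, and let $x_i,u_i,v_i$ be the masses of $\Qh$ at $(i,0),(i,1),(i,2)$. Up to a common factor these masses are
\[
\frac{2+\xi b_i}{\beta_{i1}+\beta_{i2}},\qquad \frac{1+\xi b_i}{2\beta_{i1}},\qquad \frac1{2\beta_{i2}} .
\]
With $\rho_i=(1+\xi b_i)/(2+\xi b_i)\in[2/5,4/7]$, it follows that $2/x_i=\rho_i/u_i+(1-\rho_i)/v_i$. Thus $x_i/2$ is a weighted harmonic mean of $u_i$ and $v_i$, and its distance from the arithmetic mean is
\begin{equation}\label{eq:amhm}
F_i:=\rho_iu_i+(1-\rho_i)v_i-\frac{x_i}2=\frac{x_i}2\rho_i(1-\rho_i)\Big(\frac{u_i}{v_i}+\frac{v_i}{u_i}-2\Big)\ge\frac{x_i}{10}\Big(\log\frac{u_i}{v_i}\Big)^2 .
\end{equation}
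For fixed $b$, the sum $\sum_iF_i$ is linear in $\Qh$, has coefficients in $[-1,1]$, and vanishes at $\Qh=Q$. By \eqref{eq:g}, $\bar\E\sum_iF_i\le2g$.

To bound this sum from below, fix all coordinates of $b$ except $b_i$, and start from $b_i=0$. Let $k$ be the first source of pair $i$, so that $\tau_k\le3/(2K)$. For a given index sequence, compare with $b_i=1$ if $N_k\ge N\tau_k$, and with $b_i=-1$ otherwise. By \eqref{eq:lr}, the log likelihood ratio of the chosen alternative is at least
\[
N\tau_k\{\log(1\pm\xi)\mp\xi\}\ge-N\tau_k\xi^2\ge-\tfrac16 ,
\]
so the ratio is at least $5/6$. For the same coefficients $\beta$, the alternative multiplies $x_i$ by at least $1-\xi\ge2/3$. It also shifts $\log(u_i/v_i)$ by $\log(1\pm\xi)$, which is at least $3\xi/4$ in absolute value. The squares of the two values of $\log(u_i/v_i)$ therefore sum to at least $\xi^2/4$. Since $F_i\ge0$ and $\frac56\cdot\frac23\ge\frac12$, inequality \eqref{eq:amhm} gives
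\[
\bar\E F_i\ge\frac{\xi^2}{80}\,\bar\E\big[\one\{b_i=0\}x_i\big].
\]
By the definition of $g$, we have $\bar\E\sum_i\one\{b_i=0\}x_i\ge m/(3K)-g\ge\frac19-g$. Hence $2g\ge\xi^2(\frac19-g)/80$, and
\[
g\ge\frac{\xi^2}{2160}\ge\frac K{20000N}.
\]
Condition \eqref{eq:side} holds because $p_{\min}\ge1/(4N)$ and $\ws\le2\le K$. This completes the proof.

\section{Proof of Proposition~\ref{prop:equal}}

Put $m=K-1$ and $\varepsilon=\frac1{20}\min\{\alpha(1-\alpha),mC_w/N\}$. Let $P_k=\delta_k$, and call the points $k\le m$ rare. At each rare point take $Q(k)=\varepsilon/m$ and $\tau_k=\varepsilon/(mC_w)$, and put the remaining mass at $K$. Then $\ws=C_w$ at the rare points and $\ws(K)\in[0.95,1]$. Let $Y$ be uniform on $[1,2]$ at the rare points and uniform on $[0,1]$ at $K$.

The ratio $\wadj(k)/\ws(k)$ is proportional to $N\tau_k/\max(N_k,1)$. This is at most $1/20$ at rare points and at least $0.95$ at $K$. After rescaling, therefore, $\wadj=\ws$ at $K$ and $\wadj\le\ws/19$ elsewhere.

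In the notation of Appendix~\ref{app:loo}, let $x$ be the $\mu$-mass of the rare observations, and let $b=\ws(K)(1-x/C_w)\le1$ be the remaining mass. Let $\hat x\le x/19$ be the $\wadj$-weight of the rare observations divided by $n+1$.

If $x\le\alpha$, then $\hat x\le\alpha b$, so $R$ contains all rare observations. On the same scale, its $\wadj$-weight is at least $\alpha(\hat x+b)-1/(n+1)$. Hence
\[
\mu(R)-\alpha(x+b)\ge(1-\alpha)(x-\hat x)-\frac1{n+1}.
\]
If $x>\alpha$, then $\mu(R)-\alpha(x+b)\ge-2x$. In both cases
\[
\mu(R)-\alpha(x+b)\ge0.9(1-\alpha)x-\frac{3x^2}\alpha-\frac1{n+1}.
\]
Now $\E(x+b)=1$, $\E x=\varepsilon$, $\E x^2\le\varepsilon^2+C_w\varepsilon/(n+1)$ and $3\varepsilon/\alpha\le0.15(1-\alpha)$. By \eqref{eq:pool},
\[
\gap(\wadj)\ge0.75(1-\alpha)\varepsilon-\frac{0.15C_w+1}{n+1},
\]
which implies the claim because $C_w\ge2$.

\end{document}
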